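# The price of irrelevant changes in time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for a relevant change decides whether a parameter $\theta$ of a time series moves by more than a threshold $\Delta$. We determine how many other changes, small ones or ones that leave $\theta$ unaffected, such a test can tolerate. Consider $n$ observations with strong mixing coefficients $O(l^{-a})$, $a>1$, and at most $K$ changes in the marginal distribution. Let $\theta$ be a real parameter on a convex model, and let $\Delta$ be less than half the length of its range. Under regularity conditions, which cover smooth functions of moments of bounded data, only two minimax separation rates occur: $n^{-1/2}$ for every $K$ if the level sets of $\theta$ are convex, and $n^{-1/2}+(K/n)^{a/(a+1)}$ otherwise. For $\Delta>0$ and $K=o(n^{(a-1)/(2a)})$ we construct a test with uniform asymptotic level and the local power of the two-sample test that knows the change-point. Without convex level sets this bound on $K$ is sharp. Finally, we consider arbitrary parameters of independent observations in a convex model, with $K$ fixed and segments of length comparable to $n$. Here $K$ changes multiply the sample size needed for vanishing errors by at most $K(1+o(1))$, and the factor $K$ cannot be improved in general.

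## 1 Introduction

Let $Z_1,\dots,Z_n$ be a time series with marginal distributions $F_1,\dots,F_n$, and let $\theta_i=\theta(F_i)$ be a parameter of interest. Dette and Wied (2016) proposed to test whether $\theta_i$ moves by more than a threshold $\Delta$, because a smaller change need not affect any decision. They developed CUSUM tests for a strongly mixing sample with one change-point.

The reason for ignoring one small change applies equally to many. It also applies to changes of any size in features other than $\theta$. This leads to the hypothesis

$$H_0(K):\quad \max_{i,j}|\theta_i-\theta_j|\le\Delta,\ \text{ and } F_i\ne F_{i+1}\text{ for at most }K\text{ indices } i. \tag{1.1}$$

For the mean, tests of relevant hypotheses that allow gradual or repeated changes are available [see Dette and Wu (2019), Bücher et al. (2021), Bastian and Dette (2025) and Heinrichs (2026)]. Less is known for nonlinear parameters. Dette and Wied (2016) keep the mean fixed when testing the variance, and keep means and variances fixed when testing the correlation. Dette et al. (2019) relax this for correlations of piecewise locally stationary series with a fixed number of pieces. The closest work is Mies (2023), who estimates integrated smooth functions of moments at the rate $n^{-1/2}$ when the data-generating mechanism has bounded $p$-variation. Tecuapetla-Gómez and Munk (2017) estimate autocovariances of $m$-dependent errors in the presence of jumps in the mean. These papers give sufficient conditions. To our knowledge, it has not been determined which parameters can be tested under (1.1), or how large $K$ may be.

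Our main result (Theorem 3.3) answers both questions under the mixing condition $\alpha(l)=O(l^{-a})$, $a>1$, used by Dette and Wied (2016). Let $\theta$ be a real parameter on a convex model that satisfies the conditions of Section 3.1, and let $\Delta\ge0$ be less than half the length of its range. The smallest uniformly detectable excess over $\Delta$, between two stretches of length proportional to $n$, has the order

$$\rho_n(K)\asymp\begin{cases}n^{-1/2}&\text{if all sets }\{F:\theta(F)=y\}\text{ are convex},\\ n^{-1/2}+(K/n)^{a/(a+1)}&\text{otherwise.}\end{cases} \tag{1.2}$$

There are no logarithmic gaps and no conditions on the spacing of the changes. Convexity of the level sets is the classical necessary condition for elicitability in forecast evaluation [see Osband (1985) and Gneiting (2011)]. In the bounded models of Section 5, the mean and Value at Risk belong to the first case. Variance, correlation and Expected Shortfall belong to the second.

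In the second case the critical number of changes is $n^{(a-1)/(2a)}$. For $K$ of smaller order and $\Delta>0$, there is a test of (1.1) with the local power of the two-sample test that knows the change-point (Theorem 3.4). At the critical order this is no longer possible.

For independent observations we also treat parameters with no regularity at all (Theorem 4.1). Suppose that a two-sample test in a convex model has vanishing errors with sample sizes comparable to $n$, and fix $K$. Then segments that are $K(1+o(1))$ times as long suffice when the null hypothesis allows $K$ changes at unknown times, and for some problems the factor $K$ is necessary. In particular, a single unknown change-point costs nothing to first order.

Section 2 explains (1.2) for the variance. Section 3 contains the results for time series, Section 4 those for arbitrary parameters, and Section 5 the examples.

## 2 Relevant changes in the variance: motivation

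This section is informal. Let $F$ and $G$ have equal variances, and means that differ by $d\neq0$. The variance of $(1-\varepsilon)F+\varepsilon G$ exceeds that of $F$ by $\varepsilon(1-\varepsilon)d^2$.

Take independent observations from $F$ and insert about $K/2$ runs of $L$ observations from $G$ at random positions. Given the positions, the series has about $K$ changes and constant variance. Unconditionally, it is stationary and its variance is larger by an amount of order $KL/n$. Its mixing coefficients are $O(KL/n)$ up to lag $L$ and zero afterwards. The stationary description therefore satisfies the mixing condition if $KL/n\lesssim L^{-a}$. The largest such $L$ hides a difference of order $(K/n)^{a/(a+1)}$. The confounding of regime switches with persistence is familiar from Diebold and Inoue (2001).

The same two terms arise in estimation. If $Z_i$ is centred with a local mean computed from data at least $L$ steps in the past, dependence causes a bias of order $L^{-a}$. The delay after the changes causes a bias of order $KL/n$. The task is to find a local estimator whose own error adds nothing of larger order.

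## 3 Testing among irrelevant changes: a general approach

### 3.1 Formulation of the problem

Let $\mathcal F$ be a convex set of distributions on a measurable space $\mathcal X$. Let $\theta:\mathcal F\to\mathbb R$ be such that $s\mapsto\theta((1-s)F+sG)$ is continuous on $[0,1]$ for all $F,G\in\mathcal F$. Then $\Theta=\theta(\mathcal F)$ is an interval, whose length we denote by $|\Theta|$. We fix

$$0\le\Delta<|\Theta|/2,\qquad a>1,\qquad A>0,\qquad 0<\tau\le1/3.$$

Write $\mathcal G_k=\sigma(Z_1,\dots,Z_k)$, which is trivial for $k\le0$. Let $\alpha(l)$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over all $k$, $B\in\mathcal G_k$ and $B'\in\sigma(Z_i:i\ge k+l)$. For $1\le K\le n$, let $\mathcal P_n(K)$ be the set of laws of $(Z_1,\dots,Z_n)$ such that

$$F_i\in\mathcal F\ \text{ for all }i,\qquad \#\{i:F_i\ne F_{i+1}\}\le K,\qquad \alpha(l)\le Al^{-a}\ \text{ for } l\ge1.$$

The hypothesis $H_0(K)$ is the subset of $\mathcal P_n(K)$ given by (1.1). The alternative $H_1(K,\rho)$ consists of the laws in $\mathcal P_n(K)$ for which there are intervals $I,J$, each with at least $\tau n$ indices, such that

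$$\theta_j-\theta_i\ge\Delta+\rho\qquad\text{for all } i\in I,\ j\in J.$$

The *minimax separation* $\rho_n(K)$ is the infimum of all $\rho>0$ for which some test has maximal type I and type II errors with sum at most $1/4$.

The upper bounds use two assumptions. The constants $c,C>0$ may change from line to line. They never depend on $n$, $K$, the lag $L$ introduced below, or the law in $\mathcal P_n(K)$.

**(A1)** There are a compact convex set $M\subset\mathbb R^d$ and a map $\mu:\mathcal F\to M$ with first coordinate $\theta$. For each interval $I$ there is an $M$-valued estimator $\hat m(I)$, computed from $(Z_i)_{i\in I}$, such that for all $P\in\mathcal P_n(n)$ and $x>0$,

$$P\big(|\hat m(I)-\mu(\bar F_I)|>x\big)\le C(|I|x^2)^{-a},\qquad \bar F_I=|I|^{-1}\sum_{i\in I}F_i .$$

**(A2)** There is a function $\psi(m,z)=\int f(m,t)h(t,z)\,\nu(dt)$ on $M\times\mathcal X$, with $\nu$ a finite measure and $f,h$ bounded and measurable, such that for all $m,m'\in M$, $z\in\mathcal X$ and $F\in\mathcal F$,

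$$|\psi(m,z)-\psi(m',z)|\le C|m-m'|,\qquad \Big|\int\psi(m,z)F(dz)-\theta(F)\Big|\le C|m-\mu(F)|^2 .$$

Assumption (A2) says that an error in the auxiliary parameter $\mu$ causes only a second-order bias in $\theta$.

We need two standard results. If $X$ is $\mathcal G_k$-measurable, $Y$ is $\sigma(Z_i:i\ge k+l)$-measurable and $|X|,|Y|\le1$, then

$$|\mathrm{Cov}(X,Y)|\le4\alpha(l),\qquad \mathbb E\,|\mathbb E(Y\mid\mathcal G_k)-\mathbb EY|\le4\alpha(l) \tag{3.1}$$

[see Rio (2017), Chapter 1]. If each $X_i$ is a centred function of $Z_i$ with $|X_i|\le1$, then for every interval $I$,

$$\mathbb E\Big|\sum_{i\in I}X_i\Big|^{2a}\le C|I|^a \tag{3.2}$$

[see Shao and Yu (1996), Theorem 4.1 with $p=2a$ and $r=\infty$]. Stationarity is not required.

Since $a>1$, (3.2) and Kolmogorov's criterion show that the process $n^{-1/2}\sum_{i\le ns}X_i$, $s\in[0,1]$, is bounded in probability and asymptotically equicontinuous. Moreover, $n^{-1/2}\sum_{i\le n}X_i$ converges weakly to $\mathcal N(0,\sigma^2)$ whenever its variance tends to $\sigma^2\ge0$. This follows from Bernstein's method with blocks of lengths $n^{0.9}$ and $n^{0.5}$, where (3.2) gives Lyapunov's condition. Both statements hold along every sequence of laws in $\mathcal P_n(n)$.

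### 3.2 Estimating averages of the parameter

Fix an integer $L\ge1$ and put

$$\gamma=\frac{2a-1}{4a-4}>\frac12,\qquad r_j=2^{-\gamma j}.$$

We define a $\mathcal G_{i-L}$-measurable estimator $\hat\mu_i$ of $\mu_i=\mu(F_i)$. For $i<2L$ it is a fixed point of $M$. For $i\ge2L$, let $J$ be the largest $j$ with $L+2^jL\le i$, and consider the windows

$$I_j=(i-L-2^jL,\ i-L],\qquad j=0,\dots,J.$$

Start with $x_J=\hat m(I_J)$. For $j=J-1,\dots,0$, let $x_j$ be the Euclidean projection of $x_{j+1}$ onto the closed ball with centre $\hat m(I_j)$ and radius $r_j$. Set $\hat\mu_i=x_0$. Each $x_j$ lies on the segment between $x_{j+1}$ and $\hat m(I_j)$, so $\hat\mu_i\in M$. Finally, let

$$\xi_i=\psi(\hat\mu_i,Z_i),\qquad \xi_i^0=\psi(\mu_i,Z_i).$$

The variables $\xi_i$ are observable, and $\mathbb E\xi_i^0=\theta_i$ by (A2). Linearizing around a lagged pilot estimator is the method of Mies (2023), and comparing nested windows goes back to Lepskii (1990). The radii $r_j$ are chosen here so that neither the changes nor the polynomial tails in (A1) produce a logarithmic loss.

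**Theorem 3.1.** *Assume (A1) and (A2), and let $\delta=L^{-a}+KL/n$. For every $P\in\mathcal P_n(K)$,*

$$\sum_{i=1}^n\mathbb E(\xi_i-\xi_i^0)^2\le Cn\delta,\qquad \mathbb E\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\xi_i^0)\Big|\le C\big(n\delta+\sqrt{nL\delta}\big).$$

**Proof.** We first show that

$$\sum_{i=1}^n\mathbb E|\hat\mu_i-\mu_i|^2\le Cn\delta. \tag{3.3}$$

The sample consists of at most $2K$ segments with constant marginal distribution. Let $s(i)$ be the position of $i$ within its segment. At most $4KL$ indices have $s(i)<2L$, and each contributes a bounded amount to (3.3).

For any other $i$, let $j^*=j^*(i)$ be the largest $j$ with $L+2^jL\le s(i)$. The windows $I_0,\dots,I_{j^*}$ lie in the segment of $i$. Put $e_j=|\hat m(I_j)-\mu_i|$. By construction, $|x_j-\mu_i|\le r_j+e_j$ for every $j$. If $j<j^*$ and $e_j\le r_j$, the $j$th ball contains $\mu_i$, so that $|x_j-\mu_i|\le|x_{j+1}-\mu_i|$. Downward induction from $j^*$ gives

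$$|\hat\mu_i-\mu_i|^2\le4r_{j^*}^2+4\sum_{j\le j^*}e_j^2\,1\{e_j>r_j\}.$$

Integrating the tail bound in (A1) and using $\gamma(2a-2)=a-1/2$, we obtain for $j\le j^*$

$$\mathbb E\big[e_j^2\,1\{e_j>r_j\}\big]\le C(2^jL)^{-a}r_j^{2-2a}=CL^{-a}2^{-j/2}.$$

These terms contribute at most $CnL^{-a}$ in total. Each segment contains at most $2^jL$ indices with $j^*(i)=j$. Hence

$$\sum_ir_{j^*(i)}^2\le2KL\sum_{j\ge0}2^{j(1-2\gamma)}\le CKL,$$

which proves (3.3). With $R_i=\xi_i-\xi_i^0$, the first assertion follows from $|R_i|\le C|\hat\mu_i-\mu_i|$.

For the second assertion write

$$R_i=\mathbb E(R_i\mid\mathcal G_{i-L})+\sum_{l=0}^{L-1}R_{i,l},\qquad R_{i,l}=\mathbb E(R_i\mid\mathcal G_{i-l})-\mathbb E(R_i\mid\mathcal G_{i-l-1}).$$

For fixed $l$ the $R_{i,l}$ are martingale differences in $i$. For fixed $i$ we have $\sum_l\mathbb ER_{i,l}^2\le\mathbb ER_i^2$. By the inequalities of Doob and Cauchy–Schwarz,

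$$\sum_{l<L}\mathbb E\max_k\Big|\sum_{i\le k}R_{i,l}\Big|\le2\Big(L\sum_i\mathbb ER_i^2\Big)^{1/2}\le C\sqrt{nL\delta}.$$

Since $\hat\mu_i$ is $\mathcal G_{i-L}$-measurable,

$$\mathbb E(R_i\mid\mathcal G_{i-L})=\int\{f(\hat\mu_i,t)-f(\mu_i,t)\}\,\mathbb E\big(h(t,Z_i)\mid\mathcal G_{i-L}\big)\,\nu(dt).$$

By (3.1), replacing the conditional expectation on the right by $\mathbb Eh(t,Z_i)$ causes an $L^1$-error of at most $CL^{-a}$. The result of the replacement is $\int\psi(\hat\mu_i,z)F_i(dz)-\theta_i$. By (A2), its absolute value is at most $C|\hat\mu_i-\mu_i|^2$. Summing over $i$ and applying (3.3) completes the proof. $\square$

For the tests below we take $L=\lceil(n/K)^{1/(a+1)}\rceil$. Then

$$\delta\le C(K/n)^{a/(a+1)},\qquad L\delta\le C(K/n)^{(a-1)/(a+1)}. \tag{3.4}$$

### 3.3 Hiding irrelevant changes

The lower bounds need neither (A1) nor (A2). We use two elementary facts.

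**(F1)** If $y<y'$ belong to $\Theta$ and $y'-y<|\Theta|-2\Delta$, then $y-\Delta\in\Theta$ or $y'+\Delta\in\Theta$. Otherwise $\Theta$ would be contained in the shorter interval $[y-\Delta,y'+\Delta]$.

**(F2)** If $\varphi$ is continuous on $[u,v]\subset[0,1]$ and $\varphi(u)<\varphi(v)$, there are $c>0$ and $s_0\in[u,v)$ with $\varphi(s)\ge\varphi(s_0)+c(s-s_0)$ on $[s_0,v]$. Take $c=(\varphi(v)-\varphi(u))/2$ and let $s_0$ minimize $\varphi(s)-cs$.

**Theorem 3.2.** *Suppose that some level set of $\theta$ is not convex. Then there are $c,\kappa_0>0$ with the following property. For all $n\ge2$, $1\le K\le n$, $0<\kappa\le\kappa_0$ and every test $T$, there is a law $P\in\mathcal P_n(K)$ under which $\theta_i$ is constant for $i\le n/2$ and for $i>n/2$, the two values differ by at least $\Delta+c\kappa(K/n)^{a/(a+1)}$, and*

$$\mathbb E_PT\le\sup_{Q\in H_0(K)}\mathbb E_QT+32\kappa/K .$$

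*If $\Delta$ is at most a positive constant depending only on $\theta$ and $\mathcal F$, then $P$ can be chosen to consist of two strictly stationary regimes.*

**Proof.** After replacing $\theta$ by $-\theta$ if necessary, there is a segment $G_s=(1-s)G_0+sG_1$ such that $\varphi(s)=\theta(G_s)$ satisfies $\varphi(0)=\varphi(1)<\varphi(v)$ for some $v$. Let $u$ be the last point before $v$ at which $\varphi=(\varphi(0)+\varphi(v))/2$, and take $s_0$ from (F2). Then $\varphi(0)<\varphi(s_0)<\varphi(v)$, so $\varphi(s_1)=\varphi(s_0)$ for some $s_1>v$. With $F=G_{s_0}$, $G=G_{s_1}$ and $y=\varphi(s_0)$, we have

$$\theta(F)=\theta(G)=y,\qquad\theta((1-\varepsilon)F+\varepsilon G)\ge y+c\varepsilon\quad\text{for small }\varepsilon>0. \tag{3.5}$$

In this proof let $p=\kappa K/n$ and $L=\lfloor(n/K)^{1/(a+1)}\rfloor$, so that $pL\le\kappa L^{-a}$. We require $\kappa_0\le\min(A,1/8)$. Let $V=(V_j)$ be independent Bernoulli($p$) variables. Given $V$, generate independent observations as follows:

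- for $i\le n/2$, $Z_i$ has a distribution $F^*\in\mathcal F$, to be chosen later;
- for $i>n/2$, $Z_i\sim G$ if $V_j=1$ for some $j\in(i-L,i]$, and $Z_i\sim F$ otherwise.

Denote the conditional law by $Q_V$ and the unconditional law by $\bar Q$.

Under $\bar Q$ the second half is strictly stationary with marginal $(1-\varepsilon)F+\varepsilon G$, where $\varepsilon=1-(1-p)^L\in[pL/2,pL]$. Let $y'$ be its parameter. For small $\kappa_0$, (3.5) and continuity give

$$c\kappa(K/n)^{a/(a+1)}\le y'-y<|\Theta|-2\Delta .$$

We next check the mixing condition. Two events separated by a lag $l$ are conditionally independent given the $V_j$ on which both depend. For $l\ge L$ there are no such $V_j$, so $\alpha(l)=0$. For $l<L$ there are fewer than $L$ of them, and they all vanish with probability at least $1-pL$. The two conditional probabilities therefore have variances at most $pL$. By the Cauchy–Schwarz inequality, $\alpha(l)\le pL\le Al^{-a}$. Thus $\bar Q\in\mathcal P_n(1)$.

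Under $Q_V$ the parameter equals $y$ throughout the second half. The construction involves at most $2n$ of the $V_j$. If $N$ of them equal one, $Q_V$ has at most $2N+1$ changes. Hence $Q_V\in\mathcal P_n(K)$ unless $N\ge K/2$. The mean and variance of $N$ are at most $2\kappa K\le K/4$, so Chebyshev's inequality gives $P(N\ge K/2)\le32\kappa/K$.

Now apply (F1).

- If $y-\Delta\in\Theta$, choose $F^*$ with $\theta(F^*)=y-\Delta$. The laws $Q_V$ with $N<K/2$ belong to $H_0(K)$, and we take $P=\bar Q$.
- Otherwise choose $F^*$ with $\theta(F^*)=y'+\Delta$. Then $\bar Q\in H_0(K)$. We take for $P$ a law $Q_V$ with $N<K/2$ under which $T$ has the smallest expectation.

In both cases the parameter jumps by $\Delta+y'-y$ under $P$. The asserted inequality follows because $\bar Q$ is the average of the $Q_V$. The first case applies whenever $\Delta\le y-\varphi(0)$, which proves the last statement. $\square$

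### 3.4 The minimax separation

**Theorem 3.3.** *In the setting of Section 3.1, the following statements hold uniformly in $n\ge2/\tau$ and $1\le K\le n$.*

*(a) If all level sets of $\theta$ are convex and (A1) holds, then $\rho_n(K)\asymp n^{-1/2}$.*

*(b) If some level set is not convex and (A1) and (A2) hold, then $\rho_n(K)\asymp n^{-1/2}+(K/n)^{a/(a+1)}$.*

*The lower bounds hold without (A1) and (A2).*

**Proof.** *Lower bounds.* Theorem 3.2 with a fixed $\kappa\le1/64$ gives $\rho_n(K)\ge c(K/n)^{a/(a+1)}$ in case (b). It remains to show that $\rho_n(K)\ge cn^{-1/2}$ in both cases.

As $\theta$ is not constant, (F2) applies to some segment $(G_s)$ and some $[u,v]\subset(0,1)$. For small $\kappa$, the parameters $y$ of $G_{s_0}$ and $y'$ of $G_{s_0+\kappa/\sqrt n}$ satisfy

$$c\kappa n^{-1/2}\le y'-y<|\Theta|-2\Delta.$$

The $\chi^2$-divergence of the second distribution from the first is at most $\kappa^2/(ns_0(1-s_0))$. Draw the second half of the sample independently from one of these two distributions, and the first half from $F^*$, chosen by (F1) as above. One of the two resulting laws lies in $H_0(1)$ and the other in $H_1(1,c\kappa n^{-1/2})$. Their total variation distance is at most $1/2$ if $\kappa$ is small.

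*Upper bounds.* Divide the sample into consecutive blocks of length $\lfloor\tau n/2\rfloor$ and discard the remainder. There are at most $4/\tau$ blocks, and every interval with at least $\tau n$ indices contains one. Suppose that for each block $B$ we have an estimator $\hat\theta_B$ of a number

$$\theta_B\in\big[\min_{i\in B}\theta_i,\ \max_{i\in B}\theta_i\big]. \tag{3.6}$$

Reject if $\max_B\hat\theta_B-\min_B\hat\theta_B>\Delta+\rho/2$. Under both $H_0(K)$ and $H_1(K,\rho)$, this decision is correct whenever all estimation errors are smaller than $\rho/4$.

In case (a), a mixture of two distributions has its parameter between theirs. Otherwise the intermediate value theorem would produce a nonconvex level set. By induction, $\theta_B=\theta(\bar F_B)$ satisfies (3.6). By (A1), it can be estimated with expected error at most $Cn^{-1/2}$.

In case (b), let $\theta_B$ and $\hat\theta_B$ be the averages of $\theta_i$ and $\xi_i$ over $B$. Theorem 3.1, (3.2) and (3.4) give

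$$\mathbb E|\hat\theta_B-\theta_B|\le C\{n^{-1/2}+(K/n)^{a/(a+1)}\}.$$

Markov's inequality completes the proof in both cases. $\square$

**Remark 3.1.** The value $\Delta=0$ is allowed, so Theorem 3.3 also covers the classical hypothesis of a constant parameter when other features may change. In case (b), $\rho_n(K)$ does not tend to zero if $K$ is proportional to $n$. This remains true for independent observations: taking $L=1$ in the proof of Theorem 3.2 gives the lower bound $cK/n$.

### 3.5 Testing with the power of the two-sample test

For a real sequence $x=(x_i)$ and an integer $k\in\mathcal K=[\tau n,(1-\tau)n]$, define

$$v_i(k)=\begin{cases}-n/k,&i\le k,\\ n/(n-k),&i>k,\end{cases}\qquad D_k(x)=\frac1n\sum_{i=1}^nv_i(k)x_i,\qquad U_k(x)=\frac{k(n-k)}{n^2}D_k(x).$$

Thus $D_k$ is a difference of two means and $U_k$ is the CUSUM statistic. Let $\hat k$ maximize $|U_k(\xi)|$ over $\mathcal K$. Let $\bar\xi_i$ be the mean of $\xi$ on the side of $\hat k$ that contains $i$. Divide the indices into consecutive blocks $B$ of length $b=\lceil n^{1/4}\rceil$, the last one possibly shorter, and put

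$$\hat\sigma^2=\frac1n\sum_B\Big(\sum_{i\in B}v_i(\hat k)(\xi_i-\bar\xi_i)\Big)^2 .$$

Fix a level $\alpha\in(0,1/2)$ and an arbitrarily small $\sigma_0>0$, which guards against a vanishing variance. With $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$, we reject if

$$\sqrt n\,\big(|D_{\hat k}(\xi)|-\Delta\big)>u_{1-\alpha}\max(\hat\sigma,\sigma_0). \tag{3.7}$$

Write $\eta_i=\xi_i^0-\theta_i$ and $\sigma_n^2(k)=n\,\mathrm{Var}(D_k(\eta))$.

**Theorem 3.4.** *Assume (A1), (A2) and $\Delta>0$.*

*(a) If $K_n=o(n^{(a-1)/(2a)})$, then the test (3.7) satisfies $\limsup_n\sup_{P\in H_0(K_n)}P(\mathrm{reject})\le\alpha$.*

*(b) Let $K_n$ be as in (a) and $P_n\in\mathcal P_n(K_n)$. Suppose that $(\theta_i)$ has a single jump, located at $k_n\in\mathcal K$ and of size $\Delta+x/\sqrt n$, and that $\sigma_n(k_n)\to\sigma\ge\sigma_0$. Then $P_n(\mathrm{reject})\to\Phi(x/\sigma-u_{1-\alpha})$.*

*(c) Suppose that some level set is not convex and $\liminf_nK_nn^{-(a-1)/(2a)}>0$. Then there is an $x>0$ such that every test with uniform asymptotic level $\alpha$ on $H_0(K_n)$ has asymptotic power at most $\alpha$ along some sequence in $\mathcal P_n(K_n)$ for which $(\theta_i)$ has a single jump, at $\lfloor n/2\rfloor$, of size at least $\Delta+x/\sqrt n$.*

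**Proof.** Part (c) is Theorem 3.2 with $\kappa=\kappa_0$, because $K_n\to\infty$ and $(K_n/n)^{a/(a+1)}\ge cn^{-1/2}$.

In (a) and (b), (3.4) gives $\delta=o(n^{-1/2})$ and $L\delta\to0$. By Theorem 3.1, along every sequence in $\mathcal P_n(K_n)$,

$$\max_{k\in\mathcal K}|D_k(\xi)-D_k(\theta)-D_k(\eta)|=o_P(n^{-1/2}),\qquad\frac1n\sum_i(\xi_i-\xi_i^0)^2=o_P(n^{-1/2}). \tag{3.8}$$

*Step 1: sequences close to a step.* Put $\omega_n=n^{-1/2}\log n$. Suppose that $n^{-1}\sum_i|\theta_i-t_i|\le\omega_n$ for a uniformly bounded step sequence $t$ with one jump, located at $k_n\in\mathcal K$ and of size at least $\Delta/2$. By symmetry we may take the jump to be upward. We claim that

$$|\hat k-k_n|=O_P(n\omega_n),\qquad D_{\hat k}(\eta)=D_{k_n}(\eta)+o_P(n^{-1/2}),\qquad\hat\sigma=\sigma_n(k_n)+o_P(1). \tag{3.9}$$

The value $U_k(t)$ is the jump size times $(k\wedge k_n)(n-k\vee k_n)/n^2$. Also $\max_k|U_k(\xi-t)|=O_P(\omega_n)$. With probability tending to one, therefore, $U_k(\xi)>0$ on $\mathcal K$, and the definition of $\hat k$ gives

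$$\frac{\tau\Delta}2\,\frac{|\hat k-k_n|}n\le U_{k_n}(t)-U_{\hat k}(t)\le U_{\hat k}(\xi-t)-U_{k_n}(\xi-t). \tag{3.10}$$

This proves the first claim. The second follows from equicontinuity.

For the third, note that all variables are bounded and that only $O_P(n\omega_n)$ indices lie between $\hat k$ and $k_n$. Uniformly over the other indices, $v_i(\hat k)-v_i(k_n)$ and $\bar\xi_i-t_i$ are $O_P(\omega_n)$. Together with (3.8), this yields

$$\frac1n\sum_i\{v_i(\hat k)(\xi_i-\bar\xi_i)-v_i(k_n)\eta_i\}^2=O_P(\omega_n).$$

Let $\tilde\sigma^2=n^{-1}\sum_B(\sum_{i\in B}v_i(k_n)\eta_i)^2$. The triangle and Cauchy–Schwarz inequalities give $|\hat\sigma-\tilde\sigma|=O_P(\sqrt{b\omega_n})=o_P(1)$. By (3.1),

$$|\mathbb E\tilde\sigma^2-\sigma_n^2(k_n)|\le C\sum_{l\ge1}\min(l/b,1)\,l^{-a}\to0,\qquad\mathrm{Var}(\tilde\sigma^2)\le Cb^3/n\to0 .$$

This proves (3.9).

*Step 2: proof of (b).* Take $t=\theta$. By (3.8) and equicontinuity, the right side of (3.10) is now $o_P(n^{-1/2})$. Hence $\hat k-k_n=o_P(\sqrt n)$ and $D_{\hat k}(\theta)=D_{k_n}(\theta)+o_P(n^{-1/2})$. The left side of (3.7) equals $x+\sqrt nD_{k_n}(\eta)+o_P(1)$. The central limit theorem and (3.9) give the assertion.

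*Step 3: proof of (a).* Suppose that along a subsequence of laws in $H_0(K_n)$ the rejection probability converges to a limit larger than $\alpha$. If $\max_k|D_k(\theta)|<\Delta-\omega_n$ infinitely often, then by (3.8) this limit is zero, which is impossible. By symmetry we may therefore assume that $D_{k_n}(\theta)\ge\Delta-\omega_n$ for some $k_n\in\mathcal K$.

All $\theta_i$ lie in $[y,y+\Delta]$, where $y=\min_i\theta_i$. Let $t_i=y$ for $i\le k_n$ and $t_i=y+\Delta$ otherwise. Then

$$\frac1n\sum_i|\theta_i-t_i|\le\frac1n\sum_i|v_i(k_n)|\,|\theta_i-t_i|=\Delta-D_{k_n}(\theta)\le\omega_n,$$

so Step 1 applies. Since $D_{\hat k}(\theta)\le\Delta$, the left side of (3.7) is at most $\sqrt nD_{k_n}(\eta)+o_P(1)$. Along a further subsequence $\sigma_n(k_n)\to\sigma\ge0$. The limiting rejection probability is then at most $P\big(\mathcal N(0,\sigma^2)\ge u_{1-\alpha}\max(\sigma,\sigma_0)\big)\le\alpha$, a contradiction. $\square$

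**Remark 3.2.** Suppose there are two stationary regimes, $k_n/n\to t$, and $\eta$ has long-run variances $V_1$ and $V_2$. Then $\sigma^2=V_1/t+V_2/(1-t)$, so (b) is the local power of the two-sample Wald test with known change-point. For the mean of independent observations with constant variance, the asymptotic variance of the test of Dette and Wied (2016), expressed on the same scale, is larger by the factor

$$\frac{1+2t(1-t)}{5t(1-t)}\ge\frac65 .$$

**Remark 3.3.** The test uses $a$ and $K$ as inputs. Without convex level sets, a bound on $K$ cannot be avoided. By the last statement of Theorem 3.2, for small $\Delta$, validity under many changes costs power even against alternatives with only two stationary regimes.

## 4 Arbitrary parameters of independent observations

In this section the $Z_i$ are independent with distributions in a convex set $\mathcal F$. Let $\mathcal R\subset\mathcal F^2$ be any set of pairs that contains the diagonal, for example $\{(F,G):\|\theta(F)-\theta(G)\|\le\Delta\}$ for an arbitrary parameter and norm. The null hypothesis $H_0^{\mathcal R}(K)$ states that there are at most $K$ changes and that $(F_i,F_j)\in\mathcal R$ for all $i<j$.

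Let $\mathcal A\subset\mathcal F^2$ be a set of alternatives. Suppose that $\chi$ is a two-sample test of $\mathcal R$ against $\mathcal A$ with sample sizes $m_1,m_2$ and both error probabilities at most $\varepsilon\in(0,1)$. We assume $m_1/(m_1+m_2)\in[\tau,1-\tau]$. We regard $\chi$ as $\{0,1\}$-valued, with a random seed as an extra argument.

One can apply $\chi$ to $K+1$ disjoint pairs of blocks, since at least one pair contains no change. The next lemma saves one pair by certifying that one of the changes lies in a short window. It turns $\chi$ into a martingale by conditioning [compare Koning and van Meer (2025)] and bets on sample labels [compare Podkopaev and Ramdas (2023)]. Related reductions up to constant factors appear in Gerber and Polyanskiy (2024). For distribution-free inference on the location of a change, see Hore and Ramdas (2026).

Fix an integer $\lambda\ge1$ and put

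$$N=m_1+m_2+2\lambda,\qquad s=\frac1{4+2\log(1/\tau)},\qquad\beta=\varepsilon+\varepsilon^{1/2}+2e^{-2\lambda^2/N}+\varepsilon^{s\lambda/(8N)}.$$

**Lemma 4.1.** *Consider four disjoint groups of observations: two reservoirs of sizes $m_1+2\lambda$ and $m_2+2\lambda$, and two groups of $\lambda$ probes. There is a randomized statistic $W\ge0$ with the following properties.*

*(i) If all $2\lambda$ probes have the same distribution, then $\mathbb EW=1$.*

*(ii) If the first reservoir and the first group of probes have distribution $G_1$, the other two groups have distribution $G_2$, and $(G_1,G_2)\in\mathcal A$, then $P(W<\varepsilon^{-\lambda/(8N)})\le\beta$.*

**Proof.** Let $\zeta_1,\dots,\zeta_N$ be independent labels, equal to 1 with probability $\pi=(m_1+\lambda)/N\in[\tau,1-\tau]$ and to 2 otherwise. Independently, choose a uniformly random $\lambda$-subset $S$ of $\{1,\dots,N\}$. For $i\in S$, let $Y_i$ be the next unused observation of probe group $\zeta_i$. For $i\notin S$, let it be the next unused observation of reservoir $\zeta_i$. If a reservoir runs out, set $W=1$.

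Otherwise, for $z\in\{1,2\}^N$, let $H(z)$ be the result of applying $\chi$, with one common seed, to the first $m_1$ of the $Y_i$ with $z_i=1$ and the first $m_2$ with $z_i=2$. Put $H(z)=0$ if there are too few. Let $H_i$ be obtained from $H(\zeta)$ by integrating out $\zeta_{i+1},\dots,\zeta_N$ with respect to their prior law, with $Y$ and the seed held fixed. Define

$$q_i=\frac{H_i}{H_{i-1}}\quad(q_i=1\text{ if }H_{i-1}=0),\qquad W=\prod_{i\in S}\frac{1+q_i}2 .$$

For fixed $Y$ and seed, $q_i$ depends only on $\zeta_1,\dots,\zeta_i$. It is at most $1/\tau$ and integrates to one over $\zeta_i$.

(i) Whether a reservoir runs out depends only on $S$ and the labels outside $S$. Condition on these, on $Y$ and on the seed. As the probes are identically distributed, the labels in $S$ retain their prior law. Integrating them out from the last to the first gives $\mathbb EW=1$.

(ii) We first verify that

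$$\Big(\frac{1+q}2\Big)^{-s}\le1-\frac s2\log q\qquad(0<q\le1/\tau). \tag{4.1}$$

Put $u=|\log q|/2$ and $w=\log\frac{1+q}2=\frac12\log q+\log\cosh u$. From $\tanh u\ge u/(1+u)$ we get $\log\cosh u\ge u^2/(2+2u)$.

- If $q\ge1$, then $0\le w\le2u\le\log(1/\tau)$. Hence $e^{-sw}\le1-sw+2s^2u^2$ and $2su^2\le\log\cosh u$.
- If $q<1$, then $|w|\le\min(u,1)$. Hence $e^{-sw}\le1-sw+s^2w^2$ and $sw^2\le\min(u^2,1)/4\le\log\cosh u$.

In both cases (4.1) follows.

Extend the reservoirs by fictitious independent observations. The pairs $(\zeta_i,Y_i)$ are then i.i.d. and independent of $S$. Let $\Omega$ be the event that the number of labels equal to 1 lies in $[m_1,m_1+2\lambda]$, that $H(\zeta)=1$, and that $H_0\le\varepsilon^{1/2}$. No fictitious observation is used on $\Omega$.

The $Y_i$ are i.i.d. with distribution $\pi G_1+(1-\pi)G_2\in\mathcal F$. Since $\mathcal R$ contains the diagonal, $\mathbb EH_0\le\varepsilon$. The inequalities of Hoeffding and Markov and the power of $\chi$ give

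$$P(\Omega^c)\le2e^{-2\lambda^2/N}+\varepsilon+\varepsilon^{1/2}.$$

On $\Omega$ all $q_i$ are positive and $\sum_i\log q_i=-\log H_0\ge\frac12\log(1/\varepsilon)$. Averaging over $S$ alone, Maclaurin's inequality and (4.1) yield

$$\mathbb E_SW^{-s}\le\Big\{\frac1N\sum_{i=1}^N\Big(\frac{1+q_i}2\Big)^{-s}\Big\}^\lambda\le\Big\{1-\frac{s\log(1/\varepsilon)}{4N}\Big\}^\lambda\le\varepsilon^{s\lambda/(4N)} .$$

By Markov's inequality, $P(W<\varepsilon^{-\lambda/(8N)},\,\Omega)\le\varepsilon^{s\lambda/(8N)}$. $\square$

**Theorem 4.1.** *(a) Under the assumptions of this section, there is a test with type I error at most $(n/\lambda)\,\varepsilon^{\lambda/(8N)}$ on $H_0^{\mathcal R}(K)$. Its type II error is at most $K\varepsilon+\beta$ whenever the sample contains $Km_1+4\lambda$ consecutive observations from $G_1$, immediately followed by $Km_2+4\lambda$ observations from $G_2$, with $(G_1,G_2)\in\mathcal A$.*

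*(b) For all $K\ge1$ and $m\ge2$ there are a finite space $\mathcal X$, a metric $d$ on the set $\mathcal F$ of all distributions on $\mathcal X$, and a pair $(G_1,G_2)$ with the following properties. The hypothesis $\mathcal R=\{d\le1\}$ can be tested against $(G_1,G_2)$ with $m_1=m_2=m$ and $\varepsilon=4^{-m}$. But every test of $H_0^{\mathcal R}(K)$ has power at most its size plus $4^{-m}$ if the sample consists of at most $K(m-1)$ observations from $G_1$, followed by any number from $G_2$.*

**Proof.** (a) For a multiple $j$ of $\lambda$, consider the window $(j-\lambda,j+2\lambda]$. Use its first and last $\lambda$ observations as probes. Use the $m_1+2\lambda$ observations to its left and the $m_2+2\lambda$ to its right as reservoirs. Lemma 4.1 gives a statistic $W_j$.

Also take $K$ consecutive blocks of size $m_1$ immediately to the left of the window and $K$ of size $m_2$ immediately to its right. Match them into $K$ pairs. At most $n/\lambda$ values of $j$ have all these indices in $\{1,\dots,n\}$. Reject if for one such $j$ we have $W_j\ge\varepsilon^{-\lambda/(8N)}$ and $\chi$ rejects on all $K$ pairs.

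Assume the null hypothesis and fix $j$. If the window contains no change, $j$ leads to rejection with probability at most $\varepsilon^{\lambda/(8N)}$, by Lemma 4.1(i). Otherwise at most $K-1$ blocks contain a change. Some pair then consists of two i.i.d. samples whose distributions form a pair in $\mathcal R$, so the probability is at most $\varepsilon\le\varepsilon^{\lambda/(8N)}$. Summing over $j$ bounds the type I error.

Under the alternative, let $k$ be the change-point in question and take $j\le k<j+\lambda$. The probes, reservoir and blocks on the left then come from $G_1$, and those on the right from $G_2$. Lemma 4.1(ii) and a union bound give the assertion.

(b) The example adapts the secret sharing scheme of Shamir (1979). Take a prime $p\ge Km^24^m$ and let $\mathcal X=\mathbb F_p^2\cup\{\partial\}$. For a polynomial $f$ over $\mathbb F_p$ of degree at most $m-2$, let $\Gamma_f$ be the uniform distribution on its graph. Let $G_1$ be uniform on $\mathbb F_p^2$, and let $G_2$ be the point mass at $\partial$. For $F\ne G$, put $d(F,G)=1$ if both belong to $\{\Gamma_f\}_f\cup\{G_2\}$, and $d(F,G)=2$ otherwise. This is a metric.

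Let $\chi$ reject if the second sample consists only of $\partial$, while the first contains no $\partial$ and lies on none of the graphs. For a pair $(F,F)$ the rejection probability is at most $\{F(\partial)(1-F(\partial))\}^m\le4^{-m}$. For the other pairs in $\mathcal R$ it is zero. Under $(G_1,G_2)$ the first sample lies on one of the $p^{m-1}$ graphs with probability at most $1/p$.

Now divide the first $k\le K(m-1)$ indices into at most $K$ segments of length at most $m-1$. For each segment draw an independent uniform polynomial $f$ and sample from $\Gamma_f$. Continue with $G_2$ after time $k$. This is a mixture of laws in $H_0^{\mathcal R}(K)$. The values of a uniform polynomial at $m-1$ distinct points are independent and uniform. The mixture therefore agrees with the alternative unless a first coordinate is repeated within a segment, which has probability at most $Km^2/p\le4^{-m}$. $\square$

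**Remark 4.1.** Fix $K$ and $\tau$, and let $m_1\to\infty$, $n=O(m_1)$ and $\varepsilon\to0$. If $\lambda/m_1\to0$ sufficiently slowly, both errors in (a) tend to zero. Segments of lengths $(1+o(1))Km_1$ and $(1+o(1))Km_2$ are then sufficient. For $K=1$ this is optimal to first order in every such problem, because a change-point test applied to two concatenated samples is a two-sample test. The hypothesis in (b) has the form $\|\theta(F)-\theta(G)\|\le1$, with $\theta(F)=d(F,\cdot)$ and the supremum norm. The theorem concerns sample sizes and makes no claim about the cost of computing $W$.

## 5 Applications

### 5.1 Mean, variance, correlation and regression

Let $h:\mathcal X\to\mathbb R^p$ be bounded, and let $M'$ be a compact convex set containing $\int h\,dF$ for all $F\in\mathcal F$. Let $\theta(F)=g(\int h\,dF)$, where $g$ has a Lipschitz gradient on a neighbourhood of $M'$. Take $\mu(F)=(\theta(F),\int h\,dF)$ and $M=g(M')\times M'$.

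Project the sample mean of $h$ onto $M'$ and apply $g$ to obtain the first coordinate. This estimator satisfies (A1), by (3.2) and Markov's inequality. Writing $m=(m_0,m')$, Taylor's formula shows that

$$\psi(m,z)=g(m')+\nabla g(m')^\top(h(z)-m')$$

satisfies (A2).

The mean of bounded observations has convex level sets. So does the slope $\mathbb E[XY]/\mathbb E[X^2]$ of a regression through the origin, for bounded $(X,Y)$ with $\mathbb E[X^2]$ bounded away from zero. Theorem 3.3(a) applies to both.

For distributions on $[0,1]$ the variance falls under part (b), since point masses have variance zero and their proper mixtures do not.

Next consider the distributions on $[0,1]^2$ whose two variances are at least a fixed $v\in(0,1/16]$. This model is convex. The uniform distributions on $\{0,1/2\}^2$ and $\{1/2,1\}^2$ have covariance zero, while their equal mixture has covariance $1/16$. Hence the correlation and the slope of a regression with intercept also fall under part (b).

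### 5.2 Value at Risk and Expected Shortfall

Let $\mathcal F$ consist of the distributions on $[0,1]$ with densities between constants $c_1\in(0,1)$ and $c_2>1$. Fix $p\in(0,1)$. Value at Risk is the $p$-quantile $q(F)$, and its level sets $\{F:F(y)=p\}$ are convex. If the empirical quantile $\hat q$ differs from $q(\bar F_I)$ by more than $x$, the empirical distribution function differs from $\bar F_I$ by at least $c_1x$ at one of the points $q(\bar F_I)\pm x$. Thus (3.2) gives (A1), and Theorem 3.3(a) applies.

Expected Shortfall is

$$\theta(F)=\min_{y\in[0,1]}\int\psi(y,z)F(dz),\qquad\psi(y,z)=y+\frac1{1-p}\int_0^11\{t>y\}1\{t<z\}\,dt .$$

The derivative of $y\mapsto\int\psi(y,z)F(dz)$ is $(F(y)-p)/(1-p)$. It is Lipschitz and vanishes only at $q(F)$. Hence (A2) holds with $\mu=(\theta,q)$ and $M=[0,1]^2$, where $\psi$ uses only the second coordinate.

The average of $\psi(\hat q,Z_i)$ over $I$ differs by at most $C|\hat q-q(\bar F_I)|$ from the average of $\psi(q(\bar F_I),Z_i)$, whose expectation is $\theta(\bar F_I)$. After projection onto $[0,1]$, (A1) therefore follows from (3.2).

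If $\theta(F)=\theta(G)$ and $q(F)\ne q(G)$, no $y$ minimizes both integrals, so $\theta((F+G)/2)>\theta(F)$. Such pairs exist in $\mathcal F$. Take $F$ uniform and $y\ne p$ close to $p$. Let $G$ have density $p/y$ on $[0,y]$, and a linear density on $(y,1]$ with mass $1-p$ and conditional mean $(1+p)/2$.

In this model, and for $\Delta$ as in Section 3.1, relevant changes in Value at Risk can thus be detected at the rate $n^{-1/2}$ even if the distribution changes at every observation. For Expected Shortfall this rate is attainable if and only if $K=O(n^{(a-1)/(2a)})$.

## References

Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

Bücher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. *Annals of Statistics*, 49:3583–3617.

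Dette, H. and Wied, D. (2016). Detecting relevant changes in time series models. *Journal of the Royal Statistical Society Series B*, 78:371–394. arXiv:1403.8120.

Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes: a mass excess approach. *Annals of Statistics*, 47:3578–3608.

Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. *Statistica Sinica*, 29:611–643.

Diebold, F. X. and Inoue, A. (2001). Long memory and regime switching. *Journal of Econometrics*, 105:131–159.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 70. arXiv:2211.01126.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106:746–762.

Heinrichs, F. (2026). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.

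Hore, R. and Ramdas, A. (2026). Conformal changepoint localization. arXiv:2602.06267.

Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. Preprint.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association*, 118:1011–1022.

Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

Podkopaev, A. and Ramdas, A. (2023). Sequential predictive two-sample and independence testing. *Advances in Neural Information Processing Systems*, 36.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22:612–613.

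Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Annals of Probability*, 24:2098–2127.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scandinavian Journal of Statistics*, 44:346–368.
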